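# Exact First-Order Price of Round-Robin Communication in $\mathcal L_2$-Gain Control of Large-scale Systems with Disturbance-Matched Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $\mathcal L_2$-gain performance a linear large-scale system loses when each sub-controller measures its own state continuously and polls its neighbors on a periodic schedule, such as Round-Robin, with sampling period $\Delta$. The plant satisfies the standard regular $H_\infty$ assumptions, and its couplings act through the disturbance channels. The optimal gain over all causal controllers, linear or not, is shown to be $\gamma_c+\kappa\Delta+o(\Delta)$, where $\gamma_c$ is the centralized optimum. The slope $\kappa$ is expressed through the schedule and the residue of the centralized Riccati solution at $\gamma_c$. When this residue has rank one, $\kappa$ is the value of a minimum-cost flow that carries disturbance energy to the actuators. It is then approached by finite-dimensional push-sum controllers with two real numbers per packet, and fair state-dependent polling cannot improve on the best periodic schedule. Two examples are solved in closed form.

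## I. Introduction

Sub-controllers of a large-scale system often cannot listen to all their neighbors at once. The Round-Robin protocol lets each of them poll one neighbor per sampling instant, in cyclic order. A designer then needs to know how much performance this costs, and whether another order or protocol would cost less.

Scheduled loops have mainly been analyzed as hybrid systems [1], [2] or as time-delay systems [3], [4]. Yu and Xiong [5] used the second approach to design distributed Round-Robin controllers with a guaranteed $\mathcal L_2$-gain. They observed numerically a small loss that hardly depended on the number of subsystems, and left the comparison of protocols open. All these conditions are only sufficient, so they cannot separate the loss caused by the protocol from the conservatism of the design.

Exact results exist in other settings. Mirkin [6] solved the $H_\infty$ problem for a single loop with a given sampling pattern, and Antunes and Hespanha [7] compared periodic and event-triggered transmission in a single loop. The closest result for networks is due to Matni [8]. It is a linear matrix inequality (LMI) test for linear $H_\infty$ control of discrete-time plants with quadratically invariant delay patterns [9]. That property requires messages to travel at least as fast as physical interactions. It generally fails for a polled continuous-time plant, and under such nonclassical information nonlinear strategies cannot be discarded in advance [10].

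This paper solves the polled problem to first order in $\Delta$, for a fixed plant with a regular cost and disturbance-matched coupling (Assumptions 1 and 2).

- Theorem 1 gives the exact slope of the optimal gain for every periodic schedule. The lower bound allows nonlinear controllers and packets of unlimited size, and linear controllers match it.
- Theorem 2 constructs finite-dimensional controllers with short packets from one Riccati equation and a set of flow LMIs.
- Theorem 3 treats the case in which the Riccati residue has rank one. The design of Theorem 2 is then first-order optimal, the slope is an optimal transport cost, and polling rules can be ranked exactly.
- Theorem 4 bounds the Round-Robin slope independently of the number of subsystems, under uniform bounds on the plant data and on $\gamma_c$.

**Notation:** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the operator norm or the $\mathcal L_2[0,\infty)$ norm, and $\|\cdot\|_I$ is the $\mathcal L_2$ norm on an interval $I$. The block of a vector $y$ that belongs to subsystem $i$ is $y_i$ or $[y]_i$. Matrix inequalities are in the semidefinite order. The letter $c$ denotes positive constants that do not depend on $\Delta$ or on the signals.

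## II. Problem Formulation

Consider $N\ge2$ subsystems on a connected undirected graph,

$$\dot x_i=A_{ii}x_i+\sum_{j\in\mathbb N_i}A_{ij}x_j+B_iu_i+E_iw_i,\qquad z_i=\begin{bmatrix}C_ix_i\\u_i\end{bmatrix}.\tag{1}$$

Here $\mathbb N_i$ is the neighbor set, $d_i$ is its cardinality, and $d=\max_id_i$. The stacked system is $\dot x=Ax+Bu+Ew$ with $x\in\mathbb R^n$ and block diagonal $B,C,E$.

Let $t_k=k\Delta$, and call $[t_k,t_{k+1})$ slot $k$. At $t_k$, sub-controller $i$ receives a packet from each $j$ in a set $\sigma_i(k)\subseteq\mathbb N_i$. The schedule $\sigma$ is called *periodic* if it has a period $P$ and every sub-controller polls every neighbor at least once per period. In a *Round-Robin* schedule, $\sigma_i(k)$ is a singleton that cycles through $\mathbb N_i$ with period $d_i$. In *full polling*, $\sigma_i(k)=\mathbb N_i$.

The input $u_i(t)$ may be any function of $x_i$ on $[0,t]$ and of the packets received so far. A packet sent by $j$ at $t_k$ may be any function of $x_j$ on $[0,t_k]$ and of the packets that $j$ received before $t_k$. A controller is *admissible* if two requirements are met:

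(i) The closed loop has a unique solution on every finite interval. So does each isolated loop $\dot x_i=A_{ii}x_i+B_iu_i+\phi_i$, for all received packets and all locally square integrable $\phi_i$. These solutions have locally square integrable inputs and depend measurably on the data.

(ii) If $x(0)=0$ and $w\in\mathcal L_2$, then $x,u\in\mathcal L_2$.

The gain of a controller is the least $\gamma$ with $\|z\|\le\gamma\|w\|$ for $x(0)=0$. The objective is to find the infimum $\gamma_\sigma(\Delta)$ of the gain over admissible controllers. Define

$$\mathcal J(x_0,w)=\inf\{\|z\|^2:\ x(0)=x_0,\ x,u\in\mathcal L_2\},\qquad \gamma_c^2=\sup_{w\ne0}\frac{\mathcal J(0,w)}{\|w\|^2}.\tag{2}$$

Clearly $\gamma_\sigma(\Delta)\ge\gamma_c$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ has no unobservable mode on the imaginary axis, and $\gamma_c>0$.

**Assumption 2.** There are matrices $G_{ij}$ with $A_{ij}=E_iG_{ij}$ for all $j\in\mathbb N_i$.

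Let $G$ have these blocks and zeros elsewhere, and put $\omega=w+Gx$. Then (1) becomes

$$\dot x_i=A_{ii}x_i+B_iu_i+E_i\omega_i.\tag{3}$$

**Remark 1.** Assumption 2 holds if every $E_i$ has full row rank. It also holds in mechanical networks where couplings and disturbances are forces on the same bodies. It allows the disturbance to hide signals sent through the plant. Some such condition is needed, since for other plants decentralized controllers can approach $\gamma_c$ with no packets at all [11]. The output in [5] has a disturbance feedthrough and no input penalty. That singular problem is not treated here.

The *time-expanded graph* has vertices $(i,k)$ and an arc $(j,k-1)\to(i,k)$ for each $j\in\sigma_i(k)\cup\{i\}$. Write $(j,l)\preceq(i,k)$ if a path, possibly empty, leads from $(j,l)$ to $(i,k)$. For a periodic schedule this holds whenever $k-l\ge NP$, because each period informs at least one more subsystem.

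A vector $f\in\mathbb Z^N$ is a *cut* if there are no $i,j,k$ with $j\in\sigma_i(k)$ and $f_j<k<f_i$. Equivalently, no arc leaves the set $\{(i,k):k\ge f_i\}$.

**Example 1.** Under full polling, $f$ is a cut exactly when $|f_i-f_j|\le1$ for all neighbors. If every neighbor is polled within any $L$ consecutive instants, each cut satisfies $|f_i-f_j|\le L$ for all neighbors. For Round-Robin one may take $L=d$.

Three lemmas are needed. Put $S_\gamma=\gamma^{-2}EE^\top-BB^\top$.

**Lemma 1** ([12], [13, Ch. 3]). Under Assumption 1, $\gamma_c$ is the infimal gain of centralized stabilizing state feedback. For every $\gamma>\gamma_c$ there is $X=X_\gamma\ge0$ such that

$$A^\top X+XA+C^\top C+XS_\gamma X=0\tag{4}$$

and both $A_\gamma=A+S_\gamma X$ and $A-BB^\top X$ are Hurwitz.

With $e=u+B^\top Xx$ and $v=w-\gamma^{-2}E^\top Xx$, direct substitution gives

$$\begin{aligned}&\dot x=A_\gamma x+Be+Ev=(A-BB^\top X)x+Be+Ew,\\&\tfrac{d}{dt}(x^\top Xx)+|z|^2-\gamma^2|w|^2=|e|^2-\gamma^2|v|^2.\end{aligned}\tag{5}$$

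The *saddle trajectory* from $x_0$ is the one with $e=v=0$. It is given by $x^*=e^{A_\gamma t}x_0$, $p=Xx^*$, $u^*=-B^\top p$ and $w^*=\gamma^{-2}E^\top p$. By (4), $\dot p=-A^\top p-C^\top Cx^*$.

**Lemma 2.** Under Assumption 1, the following statements hold.

(i) For $\gamma>\gamma_c$, one has $(\gamma^2-\gamma_c^2)\|w^*\|^2\le x_0^\top X_\gamma x_0$.

(ii) The residue $Z=\lim_{\gamma\downarrow\gamma_c}(\gamma-\gamma_c)X_\gamma\ge0$ exists, and $ZS_{\gamma_c}Z=0$.

(iii) If an admissible controller has gain at most $\gamma$, where $\gamma>\gamma_c$, then for $x(0)=0$ and all $t$,

$$\|z\|_{[0,t]}^2-\gamma^2\|w\|_{[0,t]}^2+x(t)^\top X_\gamma x(t)\le0.\tag{6}$$

*Proof.* Taking $e=0$ in (5) gives $\mathcal J(x_0,w)-\gamma^2\|w\|^2\le x_0^\top Xx_0$ for all $w$. Any $\mathcal L_2$ trajectory with data $(x_0,w^*)$ satisfies $\frac d{dt}[p^\top(x-x^*)]=-z^{*\top}(z-z^*)$. Hence $z-z^*$ is orthogonal to $z^*$, and

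$$\mathcal J(x_0,w^*)=\|z^*\|^2=x_0^\top Xx_0+\gamma^2\|w^*\|^2.$$

Statement (iii) follows by continuing $w$ after time $t$ with the saddle disturbance from $x(t)$.

The function $\mathcal J$ is a nonnegative quadratic form, because it is the squared distance from a linear function of $(x_0,w)$ to a fixed subspace. Put $s=\gamma^2-\gamma_c^2$ and $R(w)=\gamma_c^2\|w\|^2-\mathcal J(0,w)\ge0$. Then, for a linear functional $\ell$ independent of $\gamma$,

$$x_0^\top Xx_0=\max_w\{\mathcal J(x_0,0)+2\ell(w)-s\|w\|^2-R(w)\},$$

and $w^*$ is a maximizer. Stationarity gives $\ell(w^*)=s\|w^*\|^2+R(w^*)$, which implies (i).

Replacing $w$ by $w/s$ yields

$$s\,x_0^\top Xx_0=\max_w\{s\mathcal J(x_0,0)+2\ell(w)-\|w\|^2-R(w)/s\}.$$

This is nonnegative and nondecreasing in $s$, so $Z$ exists. Multiplying (4) by $(\gamma-\gamma_c)^2$ and passing to the limit gives $ZS_{\gamma_c}Z=0$. ∎

Let $r=\operatorname{rank}Z$ and write $Z=\Xi\Xi^\top$, where $\Xi\in\mathbb R^{n\times r}$ has row blocks $\Xi_i$. Define

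$$U_i=B_i^\top\Xi_i,\qquad W_i=\gamma_c^{-1}E_i^\top\Xi_i,\qquad M_i=W_i^\top W_i-U_i^\top U_i.\tag{7}$$

Lemma 2(ii) gives $\sum_iM_i=0$. The matrix $M_i$ measures the surplus of disturbance power over control power at subsystem $i$ in the critical directions.

**Lemma 3.** Let Assumptions 1 and 2 hold. Fix $\kappa>0$ and $T>0$, and put $\varepsilon=\kappa\Delta$ and $\gamma=\gamma_c+\varepsilon$. Consider a trajectory on an interval $I$ of length at most $T\Delta$ that starts at $0$ and ends at $x_e$. Put

$$\varrho=\|u\|_I+\|\omega\|_I,\qquad Y=\sum_i\int_I(U_i^\top u_i+\gamma_cW_i^\top\omega_i)\,dt.$$

Then, as $\Delta\to0$ and uniformly over such trajectories, $\|x\|_I\le c\Delta\varrho$ and

$$\|z\|_I^2-\gamma^2\|w\|_I^2+x_e^\top X_\gamma x_e=\|u\|_I^2-\gamma_c^2\|\omega\|_I^2+\varepsilon^{-1}|Y|^2+o(1)\varrho^2.\tag{8}$$

*Proof.* By (3) and the Cauchy–Schwarz inequality, $\sup_I|x|\le c\Delta^{1/2}\varrho$. Thus $\|x\|_I$ and $\|w-\omega\|_I$ are at most $c\Delta\varrho$, and $|\Xi^\top x_e-Y|\le c\Delta^{3/2}\varrho$. Now use $X_\gamma=\varepsilon^{-1}\Xi\Xi^\top+o(\Delta^{-1})$. ∎

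## III. Optimal Gain and Distributed Controller Design

A *front* consists of an integer $T\ge1$, a matrix $H\in\mathbb R^{r\times q}$ with $\operatorname{tr}HH^\top=1$, and orthogonal projections $\Pi_{ik}$ on $\mathbb R^q$, $0\le k<T$, that are nondecreasing along the arcs. The dimension $q$ is arbitrary. Define

$$\kappa_\sigma=\sup_{\text{fronts}}\ \sum_{k=0}^{T-1}\sum_{i=1}^N\operatorname{tr}(M_iH\Pi_{ik}H^\top),\tag{9}$$

with $\kappa_\sigma=0$ if $r=0$.

Every cut gives fronts with $q=1$. Shift $f$ by a multiple of $P$ so that $f\ge0$, take $T\ge\max_if_i$, and let $\Pi_{ik}$ be the indicator of $k\ge f_i$. Since $\sum_iM_i=0$, the value of this front is $-\sum_if_iH^\top M_iH$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\sigma$ be periodic. Then $\max_i\|M_i\|\le\kappa_\sigma<\infty$, and

$$\gamma_\sigma(\Delta)=\gamma_c+\kappa_\sigma\Delta+o(\Delta)\qquad(\Delta\to0).\tag{10}$$

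The same expansion holds if only linear controllers are allowed.

*Proof.* Every vector in $\{0,1\}^N$ is a cut, so $\kappa_\sigma\ge\|M_i\|$. Put $K=NP$. Given a front, let $\Sigma_{ik}=H\Pi_{ik}H^\top$, extended by $0$ for $k<0$ and by $HH^\top$ for $k\ge T$. Then $\Sigma_{1,k-K}\le\Sigma_{ik}\le\Sigma_{1,k+K}$. Since $\sum_iM_i=0$, slot $k$ contributes at most $\sum_i\|M_i\|\operatorname{tr}(\Sigma_{1,k+K}-\Sigma_{1,k-K})$ to (9). Summing over $k$ gives $\kappa_\sigma\le2K\sum_i\|M_i\|$.

**Part A: lower bound.** We may assume $r\ge1$. Let $\kappa>0$, and suppose that along a sequence $\Delta\to0$ there are admissible controllers with gain at most $\gamma=\gamma_c+\varepsilon$, where $\varepsilon=\kappa\Delta$. We show that $\kappa\ge\kappa_\sigma$.

Fix a front and a standard Gaussian vector $g\in\mathbb R^q$. Put $\eta=Hg$ and $\eta_{ik}=H\Pi_{ik}g$. On $I=[0,T\Delta]$, drive the loops (3) by

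$$\omega_i(t)=\gamma_c^{-1}W_i\eta_{ik}\quad\text{in slot }k.$$

These loops can be solved slot by slot. The result is the closed-loop trajectory for the disturbance $w=\omega-Gx$.

The loops (3) interact only through packets. By induction on $k$, the input $u_i$ in slot $k$ is a function of the vectors $\Pi_{jl}g$ with $(j,l)\preceq(i,k)$. Hence it is a function of $\Pi_{ik}g$.

By (6) and Lemma 3, $\|u\|_I\le\gamma\|\omega\|_I+c\Delta\varrho$. So $\varrho^2\le c\Delta|g|^2$ for small $\Delta$. Combining (6), (8) and $\varepsilon^{-1}|Y|^2\ge2\eta^\top Y-\varepsilon|\eta|^2$ gives

$$\sum_i\int_I\big[|u_i|^2+2\eta^\top U_i^\top u_i+2\gamma_c\eta^\top W_i^\top\omega_i-\gamma_c^2|\omega_i|^2\big]dt\le\varepsilon|\eta|^2+o(\Delta)|g|^2.$$

Take expectations. The vector $(I-\Pi_{ik})g$ is centered and independent of $\Pi_{ik}g$. Therefore $\eta$ may be replaced by $\eta_{ik}$ in the term of subsystem $i$ and slot $k$. That term is then at least

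$$-|U_i\eta_{ik}|^2+|W_i\eta_{ik}|^2=\eta_{ik}^\top M_i\eta_{ik}.$$

Thus $\Delta$ times the value of the front is at most $\kappa\Delta+o(\Delta)$. This proves $\kappa\ge\kappa_\sigma$.

**Part B: upper bound.** Fix $\kappa>\kappa_\sigma$, and again put $\varepsilon=\kappa\Delta$ and $\gamma=\gamma_c+\varepsilon$. Discarding the component of $w_i$ in $\ker E_i$ changes neither the gains nor $M_i$. So we may assume that $E_i$ has full column rank.

*Step 1: a finite-horizon policy.* Consider arrays $\mathsf w=(\mathsf w_{ik})$, $0\le k<T$. Call a matrix $D$ *causal* if $(D\mathsf w)_{ik}$ depends only on the $\mathsf w_{jl}$ with $(j,l)\preceq(i,k)$. With $\mathsf u=D\mathsf w$ and $\eta\in\mathbb R^r$, put

$$\begin{aligned}\Psi(D;\mathsf w,\eta)&=|\mathsf u|^2-|\mathsf w|^2+2\eta^\top\sum_{i,k}(U_i^\top\mathsf u_{ik}+W_i^\top\mathsf w_{ik})\\&=\sum_{i,k}\big(|\mathsf u_{ik}+U_i\eta|^2-|\mathsf w_{ik}-W_i\eta|^2\big).\end{aligned}\tag{11}$$

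The two expressions agree slot by slot because $\sum_iM_i=0$. We claim that some causal $D$ satisfies

$$\Psi(D;\mathsf w,\eta)\le\kappa_\sigma|\eta|^2\quad\text{for all }\mathsf w,\eta.\tag{12}$$

The largest eigenvalue of the quadratic form $\Psi-\kappa_\sigma|\eta|^2$ is at least $\|D\|^2-1$, so it attains its minimum over causal $D$. This eigenvalue is the maximum of $\mathbb E[\Psi-\kappa_\sigma|\eta|^2]$ over covariances of $(\mathsf w,\eta)$ with unit trace. The expectation is convex in $D$ and linear in the covariance, and these covariances form a compact convex set. By the minimax theorem, it suffices to find a suitable $D$ for each covariance.

Write $\mathsf w_{ik}=F_{ik}g$ and $\eta=Hg$ with $g$ standard Gaussian. Let $\Pi_{ik}$ project onto the span of the rows of all $F_{jl}$ with $(j,l)\preceq(i,k)$. Then $\Pi_{ik}g$ is a linear function of the corresponding $\mathsf w_{jl}$. Hence $\mathsf u_{ik}=-U_iH\Pi_{ik}g$ is produced by a causal $D$. Replacing $\eta$ by $H\Pi_{ik}g$ as in Part A, and completing the square in $\mathsf w_{ik}$, gives

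$$\mathbb E\Psi\le\sum_{i,k}\operatorname{tr}(M_iH\Pi_{ik}H^\top)\le\kappa_\sigma\mathbb E|\eta|^2.$$

This proves (12). Taking $\eta=0$ shows that $\|D\|\le1$.

*Step 2: shift invariance.* The restriction of $D$ to any interval of slots also satisfies (12). To see this, extend $\mathsf w$ by zero before the interval and by $\mathsf w_{ik}=W_i\eta$ after it. In (11), earlier slots contribute zero and later slots contribute nonnegative terms.

Divide time into frames of $K$ slots. Take $T=(L+1)K$ and average the $L$ restrictions of $D$ to two consecutive frames. The average is causal, since $P$ divides $K$, and it satisfies (12) by convexity. Its two diagonal blocks differ by at most $2/L$. A subsequential limit as $L\to\infty$ is a causal matrix

$$D=\begin{bmatrix}D_0&0\\D_1&D_0\end{bmatrix}$$

that satisfies (12) on two frames.

Also $\Psi(0;\mathsf w,\eta)\le-\frac12|\mathsf w|^2+c|\eta|^2$. Replace $D$ by $(1-2\delta)D$ with $\delta>0$ small. Convexity gives $\Psi\le-\delta|\mathsf w|^2+\kappa|\eta|^2$. Maximizing over $\eta$ yields

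$$|\mathsf u|^2+\kappa^{-1}\Big|\sum_{i,k}(U_i^\top\mathsf u_{ik}+W_i^\top\mathsf w_{ik})\Big|^2\le(1-\delta)|\mathsf w|^2.\tag{13}$$

*Step 3: continuous time.* Work on $I=[0,2K\Delta]$, and let $\bar\omega_{ik}$ be the mean of $\omega_i$ over slot $k$. Split each slot into $h$ equal parts. Let $\omega_i^\sharp$ vanish on the first part and equal, on each later part, the mean of $\omega_i$ over the preceding part. With $D^0_{ik}$ the diagonal block of $D$ at $(i,k)$, apply in slot $k$

$$u_i(t)=\gamma_c\big[(D\bar\omega)_{ik}+D^0_{ik}(\omega_i^\sharp(t)-\bar\omega_{ik})\big].\tag{14}$$

The current mean $\bar\omega_{ik}$ cancels, so (14) uses only past data.

On each slot, $\|\omega_i^\sharp\|\le\|\omega_i\|$, and the means of these two signals differ by at most $(h\Delta)^{-1/2}\|\omega_i\|$. Split $u$ orthogonally into slot means and fluctuations. Since $\|D^0_{ik}\|^2\le1-\delta$ by (13),

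$$\|u\|_I^2\le\gamma_c^2\big[\Delta|D\bar\omega|^2+(1-\delta)(\|\omega\|_I^2-\Delta|\bar\omega|^2)\big]+ch^{-1/2}\|\omega\|_I^2.$$

Up to an error $ch^{-1/2}\|\omega\|_I^2$, the quantity $\varepsilon^{-1}|Y|^2$ equals $\gamma_c^2\Delta$ times the second term of (13) at $\mathsf w=\bar\omega$. So, for a large $h$ independent of $\Delta$,

$$\|u\|_I^2+\varepsilon^{-1}|Y|^2\le(1-\delta/2)\gamma_c^2\|\omega\|_I^2.\tag{15}$$

For small $\Delta$, relations (5), (8) and (15) give

$$\|e\|_I^2-\gamma^2\|v\|_I^2\le-\tfrac14\delta\gamma_c^2\|\omega\|_I^2.$$

Moreover $v=\omega-(G+\gamma^{-2}E^\top X)x$. Lemma 3 and $\|X\|\le c/\Delta$ then give $\|v\|_I\le c\|\omega\|_I$. Hence $\|e\|_I\le\gamma'\|v\|_I$ for some $\gamma'<\gamma$.

*Step 4: infinite horizon.* The map $\omega\mapsto v$ differs from the identity by a causal operator whose value at $t$ is bounded by a multiple of $\|\omega\|_{[0,t]}$. The Neumann series therefore converges and gives a causal inverse. It follows that, on two frames, $v\mapsto e$ is a causal operator

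$$\begin{bmatrix}Q_0&0\\Q_1&Q_0\end{bmatrix}$$

of norm at most $\gamma'$. The operator Carathéodory–Schur theorem [14] states that such a matrix extends to an infinite lower triangular block Toeplitz operator $\mathcal Q$ of norm at most $\gamma'$.

Consider the trajectories of (5) with $x(0)=0$ and $e=\mathcal Qv$. As before, $v\mapsto\omega$ is causally invertible on finite intervals. These trajectories are therefore described by $u=\mathcal K\omega$, where $\mathcal K$ is causal and block Toeplitz. On the first two frames they are the trajectories of (14), so the first two blocks of $\mathcal K$ are those of (14). All other blocks act on data that are at least one frame old.

Each sub-controller recovers its past $\omega_i$ from (3) and forwards everything it knows. Data one frame old are then known everywhere, so $\mathcal K$ can be implemented under $\sigma$. The isolated loops are well posed because $\mathcal K$ uses only completed parts of slots. The closed loop is well posed by the same Neumann series. Finally, (5) gives

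$$\|z\|_{[0,t]}^2+(\gamma^2-\gamma'^2)\|v\|_{[0,t]}^2\le\gamma^2\|w\|_{[0,t]}^2.$$

Thus $u,v,e\in\mathcal L_2$, and $x\in\mathcal L_2$ because $A-BB^\top X$ is Hurwitz. This linear controller is admissible and has gain at most $\gamma_c+\kappa\Delta$. ∎

**Remark 2.** The combination of Gaussian inputs and minimax duality comes from static team theory [15], [16]. Splitting a controller into a local finite-memory part and a delayed common part follows [8], [17]. These tools become applicable here through Lemma 3: over finitely many slots, hiding the coupling costs the disturbance only a lower-order term.

The controller above may be infinite-dimensional, and it transmits whole signals. A finite-dimensional design is developed next. Attach a symmetric $r\times r$ matrix $\Phi_{ij}(k)$ to each arc $(j,k-1)\to(i,k)$, with period $P$ in $k$, and set $\Phi_{ij}(k)=0$ where there is no arc. Let $\bar\kappa_\sigma$ be the least $\kappa\ge0$ for which

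$$\Phi_{ij}(k)\ge0,\qquad\sum_j\Phi_{ji}(k+1)-\sum_j\Phi_{ij}(k)=M_i,\qquad\sum_{i,j}\Phi_{ij}(0)\le\kappa I\tag{16}$$

is feasible. For $r=1$, subsystem $i$ produces a commodity at the net rate $M_i$ and can ship it only when polled. Then $\bar\kappa_\sigma$ is the least total stock that prevents a shortage.

With time taken modulo $P$, the time-expanded graph is strongly connected. So the equations in (16) are solvable, and there is a scalar circulation that is positive on every arc. Adding a large multiple of this circulation shows that (16) is feasible for large $\kappa$.

Fix $\kappa>\bar\kappa_\sigma$. The total $\sum_{i,j}\Phi_{ij}(k)$ does not depend on $k$. Adding the circulation times a positive definite matrix to an optimal solution, we may assume that $\Phi_{ij}(k)>0$ on every arc and that the total is $\kappa I$. Put $\varepsilon=\kappa\Delta$ and $\gamma=\gamma_c+\varepsilon$, and define in slot $k$

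$$m_i(t)=\Delta\sum_j\Phi_{ij}(k)+(t-t_k)M_i.\tag{17}$$

Then $m_j(t_k^-)=\Delta\sum_i\Phi_{ij}(k)$, $m_i(t)\ge c\Delta I$ and $\sum_im_i(t)=\varepsilon I$. Also define

$$\tilde X=X_\gamma-Z/\varepsilon,\qquad\tilde A=A_\gamma-S_{\gamma_c}Z/\varepsilon,\qquad\rho=\Delta(\|\tilde X\|+\|\tilde A\|).$$

By Lemma 2(ii), $\rho\to0$ as $\Delta\to0$.

The controller has a slow part and a fast part. Frames now have $K=nNP$ slots. During frame $l$, the $n$ entries of $x(t_{lK})$ are flooded one after another, using one real number per packet. Every sub-controller can therefore compute

$$\hat x(t)=e^{A_\gamma(t-t_{(l-1)K})}x(t_{(l-1)K})$$

in frame $l\ge1$. In frame $0$, set $\hat x=0$. The fast part has a state $\zeta_i\in\mathbb R^r$ with $\zeta_i(0^-)=0$:

$$\begin{aligned}\eta_i&=m_i^{-1}(\Xi_i^\top x_i+\zeta_i),& u_i&=-U_i\eta_i-B_i^\top[\tilde X\hat x]_i,\\ \dot\zeta_i&=m_i\chi-\Xi_i^\top[\tilde A\hat x]_i,&\chi&=\varepsilon^{-1}\Xi^\top\tilde A\hat x.\end{aligned}\tag{18}$$

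At $t_k$, a polled neighbor $j$ sends $\eta_j(t_k^-)$. Then $\zeta_i$ is reset so that

$$m_i(t_k)\eta_i(t_k)=\Delta\sum_j\Phi_{ij}(k)\eta_j(t_k^-).\tag{19}$$

This is a push-sum update [18] whose weights solve the flow problem (16).

**Theorem 2.** Let Assumption 1 hold, let $\sigma$ be periodic, and let $\kappa>\bar\kappa_\sigma$. For all sufficiently small $\Delta$, the controller (18)–(19) is admissible, uses $r+1$ real numbers per packet, and has gain at most $\gamma_c+\kappa\Delta$. If $w=0$, the plant and controller states tend to zero exponentially for every $x(0)$.

If $X_\gamma$ stays bounded as $\gamma\downarrow\gamma_c$, then $\gamma_\sigma(\Delta)=\gamma_c$ for all sufficiently small $\Delta$.

*Proof.* Both (18) and (19) preserve $\sum_i\zeta_i=0$. Put $\bar\eta=\varepsilon^{-1}\Xi^\top x$ and $\theta_i=\eta_i-\bar\eta$. Then $\sum_im_i\theta_i=0$. With $\tilde x=x-\hat x$, define

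$$a_i=B_i^\top[\tilde X\tilde x]_i,\qquad b_i=\Xi_i^\top[\tilde A\tilde x]_i,\qquad\nu_i=\gamma_cv_i-W_i\theta_i.$$

Then $e_i=a_i-U_i\theta_i$. Differentiating $m_i\eta_i=\Xi_i^\top x_i+\zeta_i$ and using (5) gives

$$\begin{aligned}m_i(\dot\eta_i-\chi)&=-M_i\theta_i+U_i^\top e_i+\gamma_cW_i^\top v_i+b_i\\&=W_i^\top\nu_i+U_i^\top a_i+b_i.\end{aligned}\tag{20}$$

Let $V=\sum_i\theta_i^\top m_i\theta_i$. Since $\sum_im_i\theta_i=0$, the common term $\chi-\dot{\bar\eta}$ drops out of $\dot V$. Inside a slot,

$$\begin{aligned}\dot V&=\sum_i\big[\theta_i^\top M_i\theta_i+2\theta_i^\top(W_i^\top\nu_i+U_i^\top a_i+b_i)\big]\\&=\gamma_c^2|v|^2-|e|^2-|\nu|^2+|a|^2+2\theta^\top b.\end{aligned}\tag{21}$$

At $t_k$ the signal $\bar\eta$ is continuous and (19) is a weighted average. Expanding the squares shows that $V$ decreases by

$$\delta_k=\Delta\sum_{i,j}\big(\eta_j(t_k^-)-\eta_i(t_k)\big)^\top\Phi_{ij}(k)\big(\eta_j(t_k^-)-\eta_i(t_k)\big).\tag{22}$$

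Let $\|\cdot\|_l$ denote the norm on frame $l$, and set

$$\begin{aligned}V_l&=V(t_{lK}^-),&\Gamma_l&=V_l+\|\theta\|_l^2+\|e\|_l^2+\|v\|_l^2,\\R_l&=\|a\|_l^2+\|b\|_l^2,&\Lambda_l&=\|\nu\|_l^2+\sum_{k=lK}^{(l+1)K-1}\delta_k.\end{aligned}$$

Also set $\Gamma_{-1}=|x(0)|^2/\Delta$. Two estimates are needed.

First, in frame $l\ge1$,

$$\tilde x(t)=\int_{t_{(l-1)K}}^te^{A_\gamma(t-s)}(Be+Ev)\,ds,$$

while $\tilde x=x$ in frame $0$. Since $\|A_\gamma\|\le c/\Delta$, we get $\|\tilde x\|_l^2\le c\Delta^2(\Gamma_{l-1}+\Gamma_l)$ for all $l\ge0$. Hence

$$R_l\le c\rho^2(\Gamma_{l-1}+\Gamma_l).\tag{23}$$

Second, consider $\eta_i-\int_0^t\chi$ on frame $l$, including the jump at the left end. By (20) and the terms $j=i$ of (22), its total variation is at most $c\Delta^{-1/2}(\Lambda_l+R_l)^{1/2}$. By (22), the same bound holds for $|\eta_j(t_k^-)-\eta_i(t_k)|$ whenever $i$ polls $j$. Every link is polled during the frame and the graph is connected. So a bound of this form holds for all differences $|\eta_i(t)-\eta_j(t)|$, in the frame and at $t_{lK}^-$.

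Since $\theta_i=\varepsilon^{-1}\sum_jm_j(\eta_i-\eta_j)$, it follows that $\Delta|\theta|^2\le c(\Lambda_l+R_l)$ at these times. Together with $V\le\varepsilon|\theta|^2$, $e_i=a_i-U_i\theta_i$ and $\gamma_cv_i=\nu_i+W_i\theta_i$, this gives

$$4c_0\Gamma_l\le\Lambda_l+R_l\tag{24}$$

for some $c_0>0$ independent of $\Delta$.

Integrate (21) over frame $l$ and use (22)–(24). For small $\rho$,

$$\begin{aligned}V_{l+1}-V_l+\|e\|_l^2-\gamma_c^2\|v\|_l^2&\le-4c_0\Gamma_l+2R_l+2(\Gamma_lR_l)^{1/2}\\&\le-3c_0\Gamma_l+c_0\Gamma_{l-1}.\end{aligned}$$

Summing over $l$ and using (5) and $\gamma>\gamma_c$ leads to

$$\|z\|^2+2c_0\sum_{l\ge0}\Gamma_l\le\gamma^2\|w\|^2+x(0)^\top Xx(0)+V_0+c_0\Gamma_{-1}.\tag{25}$$

For $x(0)=0$ the last three terms vanish, which proves the gain bound. In general (25) gives $e\in\mathcal L_2$, so $x\in\mathcal L_2$ and $x(t)\to0$. It also gives $V_l\to0$. Thus the whole closed-loop state tends to zero at the frame boundaries. For $w=0$ this state obeys a constant finite-dimensional linear recursion, so the convergence is exponential.

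If $X_\gamma$ is bounded, then $r=0$ and the fast part is absent. The proof then needs no relation between $\gamma$ and $\Delta$, and $\rho\le c\Delta$ uniformly for $\gamma$ near $\gamma_c$. Letting $\gamma\downarrow\gamma_c$ at a fixed small $\Delta$ proves the last statement. ∎

**Remark 3.** Arbitrary controller initial states can also be allowed. Lengthen the frames, flood the values $\zeta_j(t_{lK}^-)$ together with $x(t_{lK})$, and subtract their mean from each $\zeta_i$ at the end of the frame. This correction vanishes when $\sum_i\zeta_i=0$, and otherwise restores that identity after one frame. The closed loop is then internally exponentially stable.

Under Assumptions 1 and 2, Theorems 1 and 2 imply $\kappa_\sigma\le\bar\kappa_\sigma$. The next proposition closes this gap for $r=1$. It is a periodic version of classical network flow duality [19].

**Proposition 1.** If $r=1$ and $\sigma$ is periodic, some cut $f$ satisfies $-\sum_if_iM_i=\bar\kappa_\sigma$.

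*Proof.* Problem (16) is a minimum-cost flow problem on the time-expanded graph modulo $P$. Arcs with $k\equiv0$ have cost one, and all others have cost zero. Its dual maximizes $\sum_i\sum_{k=0}^{P-1}\pi_{ik}M_i$ over $P$-periodic potentials such that $\pi_{j,k-1}-\pi_{ik}$ does not exceed the cost of the arc. Since the costs are integers, there is an integer optimal potential.

Put $q_{ik}=\pi_{ik}+\lfloor k/P\rfloor$. This integer function is nondecreasing along all arcs, and $q_{i,k+P}=q_{ik}+1$. Therefore $q_{ik}=\lfloor(k-f_i)/P\rfloor$ for some integer $f_i$. No arc leaves the set $\{q_{ik}\ge0\}=\{k\ge f_i\}$, so $f$ is a cut. Finally,

$$\sum_{k=0}^{P-1}\pi_{ik}=\sum_{k=0}^{P-1}\lfloor(k-f_i)/P\rfloor=-f_i.$$

Strong duality completes the proof. ∎

Two more notions are needed to compare protocols. For $r=1$, let $\mathcal E$ be the earth mover's distance between the distributions $(|W_i|^2)_i$ and $(|U_i|^2)_i$. It is the least cost of moving one onto the other, at unit cost per unit mass and per link.

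An *adaptive polling rule* lets each sub-controller choose one neighbor at each instant, as a deterministic function of what it knows. The chosen neighbor is not notified. The rule is *$L$-fair* if, when $w=0$ and $x(0)=0$, every sub-controller polls every neighbor within any $L$ consecutive instants. For $L\ge d$, let $\gamma^L(\Delta)$ be the infimal gain over all $L$-fair rules and admissible controllers.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $r=1$.

(i) For every periodic schedule,

$$\kappa_\sigma=\bar\kappa_\sigma=\max_{f\text{ cut}}\ \sum_if_i\big(|U_i|^2-|W_i|^2\big).\tag{26}$$

Hence the controller (18)–(19), with two real numbers per packet, achieves every slope larger than the optimal one.

(ii) Full polling has slope $\mathcal E$. Every Round-Robin schedule satisfies $\mathcal E\le\kappa_\sigma\le d\,\mathcal E$.

(iii) For fixed $L\ge d$, one has $\gamma^L(\Delta)=\gamma_c+\Delta\min_\sigma\kappa_\sigma+o(\Delta)$. The minimum is over the periodic $L$-fair schedules that poll one neighbor per instant.

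*Proof.* (i) Cuts give fronts, so the maximum in (26) is at most $\kappa_\sigma$, which is at most $\bar\kappa_\sigma$. Proposition 1 gives equality.

(ii) By Kantorovich duality, $\mathcal E$ is the maximum of $-\sum_if_iM_i$ over real $f$ with $|f_i-f_j|\le1$ on all links. There is an integer maximizer. Both claims now follow from (26) and Example 1, since every cut of full polling is a cut of any schedule.

(iii) Cuts of $L$-fair schedules satisfy $\max f-\min f\le(N-1)L$. Their values form a finite set, so the minimum exists. Theorem 1 gives the upper bound.

Conversely, suppose that along a sequence $\Delta\to0$ some $L$-fair rules achieve gain at most $\gamma_c+\kappa\Delta$, with $\kappa>0$. For each $\Delta$, let $\sigma^0$ be the schedule generated by $w=0$. Some block of $NL$ consecutive polling decisions occurs in $\sigma^0$ at two positions $k_1<k_2$. Repeating the segment $[k_1,k_2)$ gives a periodic schedule $\sigma$ that agrees with $\sigma^0$ on $[k_1,k_2+NL)$. In particular, $\sigma$ is $L$-fair. Shift an optimal cut $f$ of $\sigma$ by whole periods so that $\min f\in[k_1,k_2)$. Then $f$ is also a cut of $\sigma^0$.

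Repeat Part A of Theorem 1 with the front of this cut. We claim that, in every slot $k<f_i$, sub-controller $i$ has the same information as when $w=0$. By induction on $k$, it polls the neighbor $j\in\sigma_i^0(k)$. The cut property gives $k-1<f_j$, so the packet from $j$ is unchanged. Also $\omega_i=0$ in that slot, which proves the claim.

Thus $u_i$ in slot $k$ is again a function of $\Pi_{ik}g$. The signals $x,u,\omega$ vanish before slot $\min f$, so Lemma 3 is applied on an interval of length at most $NL\Delta$. Its error term is uniform in the rule. Part A gives $\kappa\ge\kappa_\sigma-o(1)$, and the lower bound follows. ∎

**Remark 4.** Full polling with unrestricted packets can simulate any deterministic protocol that moves information at most one link per instant. For $r=1$, the Round-Robin slope is therefore within a factor $d$ of that of any such protocol. Example 3 shows that this factor is sharp.

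The last theorem holds for every rank $r$ and concerns the size of the network.

**Theorem 4.** Let Assumption 1 hold. Suppose that $\|A\|,\|B\|,\|E\|\le\beta$, $C^\top C\ge\beta^{-2}I$ and $EE^\top\ge\beta^{-2}I$. Suppose also that $\sum_{j\in\mathbb N_i}\|A_{ij}\|\le\alpha$ and $\sum_{j\in\mathbb N_i}\|A_{ji}\|\le\alpha$ for all $i$. Then every Round-Robin schedule satisfies

$$\kappa_\sigma\le\bar\kappa_\sigma\le d\,\alpha\,\beta^2\gamma_c(1+\gamma_c+\beta\gamma_c).\tag{27}$$

*Proof.* Assumption 2 holds because each $E_i$ has full row rank, so $\kappa_\sigma\le\bar\kappa_\sigma$. We may assume $r\ge1$. For $\eta\in\mathbb R^r$ and $\gamma=\gamma_c+\varepsilon$, take the saddle trajectory from $x_0=\varepsilon\Xi(\Xi^\top\Xi)^{-1}\eta$. As $\varepsilon\to0$,

$$x_0\to0,\qquad p(0)\to\Xi\eta,\qquad x_0^\top Xx_0=\varepsilon(1+o(1))|\eta|^2.$$

By Lemma 2(i) and (5), both $\gamma^2\|w^*\|^2$ and $\|z^*\|^2$ are at most $(\gamma_c/2+o(1))|\eta|^2$. Use $E^\top p=\gamma^2w^*$ and $\dot x^*=Ax^*+Bu^*+Ew^*$ to obtain $\|p\|\le(c_1+o(1))|\eta|$ and $\|\dot x^*\|\le(c_2+o(1))|\eta|$, where

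$$c_1=\beta\gamma_c\sqrt{\gamma_c/2},\qquad c_2=\beta(1+\beta+\gamma_c^{-1})\sqrt{\gamma_c/2}.$$

The local Hamiltonian $\mathcal H_i=p_i^\top[S_\gamma p]_i+2p_i^\top[Ax^*]_i+|C_ix_i^*|^2$ satisfies

$$\dot{\mathcal H}_i=2\sum_{j\in\mathbb N_i}\big(p_i^\top A_{ij}\dot x_j^*-p_j^\top A_{ji}\dot x_i^*\big).\tag{28}$$

Define symmetric matrices $J_{ij}$ and $\Omega_{ij}$ by

$$\eta^\top J_{ij}\eta=2\int_0^\infty p_i^\top A_{ij}\dot x_j^*\,dt,\qquad\eta^\top\Omega_{ij}\eta=\|A_{ij}\|\Big(\frac{c_2}{c_1}\|p_i\|^2+\frac{c_1}{c_2}\|\dot x_j^*\|^2\Big).$$

They are bounded as $\varepsilon\to0$, so we may pass to a subsequential limit. Integrate (28) and use $\mathcal H_i(0)\to\eta^\top M_i\eta$. In the limit,

$$M_i=\sum_{j\in\mathbb N_i}(J_{ji}-J_{ij}),\qquad\pm J_{ij}\le\Omega_{ij},\qquad\sum_{i,j}\Omega_{ij}\le2\alpha c_1c_2I.$$

A constant supply $F\ge0$ at $j$ can serve an equal demand at a neighbor $i$ with total stock $d_iF$. Indeed, take $\Phi_{ij}=d_iF$ when $i$ polls $j$. At the $s$th instant after the poll, $0<s<d_i$, take $\Phi_{jj}=sF$ and $\Phi_{ii}=(d_i-s)F$. All other entries are zero.

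For each ordered pair of neighbors, ship $(\Omega_{ij}+J_{ij})/2$ from $j$ to $i$ and $(\Omega_{ij}-J_{ij})/2$ from $i$ to $j$ in this way. The sum of these plans solves (16) with $\kappa=2d\alpha c_1c_2$, which is the bound (27). ∎

**Remark 5.** Theorem 4 bounds the slope only. The remainder in (10) is not claimed to be uniform in $N$, and each sub-controller (18) runs a predictor of order $n$.

## IV. Numerical Examples

Both examples have scalar subsystems and $A=aI-b\mathcal L$, where $\mathcal L$ is the graph Laplacian. Here $a>0$, and $b$ is so large that $a$ is the only nonnegative eigenvalue of $A$. Take $C=0$, $E_i\ne0$, $B_1=1$ and $B_i=0$ for $i\ne1$. Assumptions 1 and 2 hold, and

$$\gamma_c^2=\sum_iE_i^2,\qquad X_\gamma=\frac{2a}{1-\gamma_c^2/\gamma^2}\mathbf 1\mathbf 1^\top,\qquad Z=a\gamma_c\mathbf 1\mathbf 1^\top.$$

Thus $r=1$, and (26) reads

$$\kappa_\sigma=\frac a{\gamma_c}\max_{f\text{ cut}}\sum_jE_j^2(f_1-f_j).\tag{29}$$

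**Example 2.** This example shows the effect of the polling order. Consider the chain $1-2-\cdots-N$ with $N\ge3$ and $E_i=1$. In the *aligned* Round-Robin schedule, an interior sub-controller $i$ polls $i+1$ when $k$ is even. In the *staggered* schedule it does so when $k+i$ is even.

For a given $f_1$, the best cut takes $f_{i+1}$ to be the last instant before $f_i$ at which $i$ polls $i+1$. Then $f_1-f_2=1$ in all cases, and (29) gives the following values.

| Schedule | $f_1-f_j$ for $j\ge3$ | $\sqrt N\,\kappa_\sigma/a$ | $\kappa_\sigma/a$ for $N=100$ |
|---|---|---|---|
| Full polling | $j-1$ | $N(N-1)/2$ | 495.0 |
| Aligned Round-Robin | $2j-3$ | $(N-1)^2$ | 980.1 |
| Staggered Round-Robin | $j$ | $N(N-1)/2+N-2$ | 504.8 |

Both Round-Robin schedules use about half the packets of full polling. For $N=100$, one raises the slope by 98% and the other by 2%. Conditions that involve only the delays $d_i\Delta$, such as those of [5], cannot distinguish the two.

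**Example 3.** This example shows when Round-Robin is the best polling rule. Consider a star with hub $1$ and $d\ge2$ leaves. Let $\tau_j(k)$ be $k$ minus the last instant before $k$ at which the hub polled leaf $j$. Then (29) becomes a peak weighted age of information:

$$\kappa_\sigma=\frac a{\gamma_c}\max_k\sum_{j\ne1}E_j^2\tau_j(k).$$

If one leaf is polled per instant, the ages are distinct positive integers. Their sum is at least $d(d+1)/2$, with equality for Round-Robin. For equal $E_j$, Theorem 3(iii) therefore shows that Round-Robin is first-order optimal among all $L$-fair adaptive rules.

Now let $E_2=1$ and let the other $E_j$ tend to zero. The slope tends to $ad$ for Round-Robin, to $2a$ if leaf $2$ is polled at every second instant, and to $a$ for full polling. Hence the factor $d$ in Theorem 3(ii) cannot be improved.

## V. Conclusions

For regular plants with disturbance-matched coupling, the optimal distributed $\mathcal L_2$-gain under a periodic polling schedule has been determined to first order in the sampling period. Nonlinear control gives no advantage at this order. When the Riccati residue has rank one, the slope is a minimum-cost flow value, push-sum controllers approach it, and fair adaptive polling does no better than periodic polling.

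For higher rank the slope is given by (9), and the LMIs (16) have only been shown to bound it from above. Singular outputs, the mean-square gain under gossip, and the exact slope of try-once-discard scheduling remain open.
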